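# Bregman Itoh–Abe methods for non-separable non-smooth optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman Itoh–Abe methods discretise the inverse scale space flow one coordinate at a time, and dissipate the objective for all time steps. Their convergence theory assumes that stationarity can be checked along the coordinate axes, which excludes non-separable terms such as total variation. We show that, for smooth Bregman functions, a suitable update order makes this assumption unnecessary. Select each coordinate with probability proportional to the absolute value of its partial derivative. Then, from a random starting point and with random time steps in a fixed interval, the method minimises every coercive convex function. Accuracy $\varepsilon$ is reached in $O(\varepsilon^{-5}\log^3(1/\varepsilon))$ steps, and the exponent 5 is sharp. For weakly convex functions we prove a polynomial rate of convergence to Clarke stationarity in time average. Every other power of the partial derivatives, including uniform and greedy selection, fails on a polyhedral function of three variables, and so does the cyclic order. The convergence proof rests on an approximate time reversibility of the scheme.

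**Keywords.** Non-smooth optimisation, coordinate descent, discrete gradient methods, Bregman distance, inverse scale space, time reversal

**AMS subject classifications.** 49J52, 60J05, 65K10, 90C25, 90C26

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}V(x),\tag{1.1}$$

where $V$ is convex or weakly convex, with no restriction on where it fails to be differentiable. Examples include total variation models, hinge losses and maxima of smooth functions.

Given a convex Bregman function $J$, the *inverse scale space* (ISS) flow for (1.1) is

$$\dot p(t)=-\nabla V(x(t)),\qquad p(t)\in\partial J(x(t)).\tag{1.2}$$

Benning, Riis & Schönlieb [1] discretised (1.2) with the Itoh–Abe discrete gradient. Their *Bregman Itoh–Abe method* solves one scalar equation for each coordinate in turn, and never increases $V$. They prove that its accumulation points are Clarke stationary, provided that stationarity along the coordinate axes implies stationarity [1, Assumption 3.1 b), Theorem 4.5].

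This proviso looks unavoidable. For $V(x)=|x_1-x_2|-(x_1+x_2)/2$, every point of the diagonal is a fixed point of the method, and none is stationary. However, a fixed point need not attract. We therefore ask whether the coordinates can be ordered so that the Bregman Itoh–Abe method avoids all such points, and at what cost.

The question is suggested by the behaviour of the update near a kink. A step of length $h$ dissipates only $O(h^2)$. It therefore crosses the kink and lands at almost the same level of $V$, where exact coordinate minimisation would stop on the kink. Such a step $x\mapsto y$ in coordinate $i$ satisfies $|\partial_iV(x)|\,dx\approx|\partial_iV(y)|\,dy$. If coordinate $i$ is updated at rate $|\partial_iV|$, the scheme is thus almost reversible with respect to Lebesgue measure. Near a non-stationary point the directions of the steps are systematically biased, and a reversible process cannot sustain such a bias. We make this precise, and show that it gives the exact worst-case exponent of the method.

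### 1.1 Related literature

The Itoh–Abe discrete gradient was introduced in [11]. It was applied to smooth optimisation by Grimm et al. [10] and Ehrhardt et al. [6]. The closest result to ours, besides [1], is due to Riis et al. [13]. They prove Clarke stationarity of Itoh–Abe methods for locally Lipschitz functions by replacing the coordinate axes with directions that are dense in the sphere. We keep the $n$ axes, so that separable Bregman functions and cheap local updates remain available, and we obtain convergence rates.

That coordinate descent can stall at a non-separable kink goes back at least to Warga [16]. See Friedman et al. [9] for the fused lasso, and Tseng [15] for regularity conditions that exclude stalling. Remedies include dual variables [8], smoothing [4], and coordinate subgradient steps of vanishing length [17]. The last of these has complexity $\tilde O(\varepsilon^{-2})$ for convex problems, which is better than ours. None of them guarantees that $V$ decreases at each step. We know of no published complexity bound, for general convex $V$, for a method that moves along the axes and never increases $V$.

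Several ingredients come from elsewhere. Sampling in proportion to partial derivatives is known to improve coordinate descent on smooth problems, see Stich et al. [14]. The reversibility described above is a coordinate version of the cosine law for shake-and-bake chains and stochastic billiards [2, 7]. Controlling a reversible process by reading it in both time directions is an idea of Lyons & Zheng [12]. Our key estimate is a quantitative analogue of the oscillation compensation found by Bolte et al. [3] for subgradient methods with vanishing steps. In the non-convex case we use the stationarity measure of Davis & Drusvyatskiy [5].

### 1.2 Structure and contributions

Section 2 recalls facts about weakly convex functions, and Section 3 defines the scheme. Section 4 proves the convergence rates for convex functions (Theorem 4.5) and weakly convex functions (Theorem 4.6). Section 5 shows that the convex rate is sharp up to logarithms (Theorem 5.1), that the other selection rules fail (Theorem 5.2), and that the smoothness of $J$ cannot be dropped (Example 5.3). Section 6 contains concluding remarks.

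### 1.3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$-norm, $t_+=\max\{t,0\}$, and $V^*=\min V$. "Almost every" refers to Lebesgue measure when applied to points of $\mathbb R$ or $\mathbb R^n$.

## 2 Preliminaries for weakly convex analysis

**Definition 2.1 (Weak convexity).** A function $V:\mathbb R^n\to\mathbb R$ is *$\eta$-weakly convex*, for $\eta\ge0$, if $V+\frac\eta2\|\cdot\|^2$ is convex.

Such a function is locally Lipschitz continuous, and hence differentiable almost everywhere. Its Clarke subdifferential $\partial V$ satisfies

$$V(y)\ge V(x)+\langle p,y-x\rangle-\tfrac\eta2\|y-x\|^2\qquad\text{for all }p\in\partial V(x).\tag{2.1}$$

A point $x$ is *Clarke stationary* if $0\in\partial V(x)$. To measure stationarity, fix $\lambda>0$ with $\lambda\eta\le1/2$, and set

$$\hat x=\operatorname*{arg\,min}_y\Big\{V(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad R(x)=x-\hat x.$$

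Then $V(\hat x)\le V(x)$ and $R(x)/\lambda\in\partial V(\hat x)$. The following facts are standard.

**Proposition 2.2 (Proximal residual).** *The map $R$ is 1-Lipschitz, vanishes exactly at the Clarke stationary points, and satisfies $\langle p,R(x)\rangle\ge\|R(x)\|^2/(2\lambda)$ for all $p\in\partial V(x)$.*

*Proof.* By (2.1), $\langle p-q,x-y\rangle\ge-\eta\|x-y\|^2$ whenever $p\in\partial V(x)$ and $q\in\partial V(y)$. Applying this at $x$ and $\hat x$ gives the stated inequality. Together with $R(x)/\lambda\in\partial V(\hat x)$, this identifies the zeros of $R$. Applying it at $\hat x$ and $\hat y$ gives $2\langle R(x)-R(y),\hat x-\hat y\rangle\ge-\|\hat x-\hat y\|^2$, which is equivalent to $\|R(x)-R(y)\|\le\|x-y\|$. ∎

## 3 The Bregman Itoh–Abe method with slope selection

In this section we recall the coordinate update of [1] and specify the order in which it is applied.

### 3.1 The coordinate update

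**Assumption 3.1.**

a) $V:\mathbb R^n\to\mathbb R$ is coercive and $\eta$-weakly convex.

b) $J(x)=\sum_ij_i(x_i)$ with each $j_i$ differentiable, and there are $\mu>0$, $\kappa\ge1$ such that $\mu(t-s)\le j_i'(t)-j_i'(s)\le\kappa\mu(t-s)$ for all $s<t$.

c) The reciprocal time steps $1/\tau_k$ are independent and uniform on $[1/\tau,2/\tau]$, where $\tau>0$ and $\tau\eta\le\mu$.

d) The starting point $x^0$ is independent of the time steps, and has a bounded density $\pi_0$ with bounded support.

If $V$ is convex, then $\tau$ is arbitrary. Some restriction on $x^0$ is necessary, as the example in the introduction shows.

Suppose that $\partial_iV(x)$ exists and is non-zero. The *Bregman Itoh–Abe update* of $x$ in coordinate $i$ is the point $y\neq x$ that differs from $x$ only in that coordinate and solves

$$j_i'(y_i)=j_i'(x_i)-\tau_k\frac{V(y)-V(x)}{y_i-x_i}.\tag{3.1}$$

In all other cases we set $y=x$. The update dissipates a multiple of the symmetric Bregman distance:

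$$V(x)-V(y)=\frac1{\tau_k}\langle\nabla J(y)-\nabla J(x),y-x\rangle\ge\frac\mu\tau\|y-x\|^2.\tag{3.2}$$

### 3.2 Selection rules

For $\alpha\in[0,\infty]$, let $x^{k+1}$ be the update of $x^k$ in a coordinate $i_k$, drawn independently of $\tau_k$ with

$$\mathbb P(i_k=i\mid x^0,\dots,x^k)\ \propto\ |\partial_iV(x^k)|^\alpha.\tag{3.3}$$

Here $\alpha=0$ means uniform selection and $\alpha=\infty$ means greedy (Gauss–Southwell) selection. If $\nabla V(x^k)$ vanishes or does not exist, the iteration stays at $x^k$. We call the case $\alpha=1$ the *slope rule*.

Fix a sublevel set $K$ of $V$ containing the support of $\pi_0$. By (3.2), all iterates lie in $K$. Choose $r,L>0$ such that $K$ lies in an axis-parallel cube of side $r$ on which $|V(x)-V(y)|\le L\|x-y\|_1$. Then $V-V^*\le nLr$ on $K$. Our bounds are stated in terms of

$$H=\frac1n\log\big(r^n\|\pi_0\|_\infty\big)\ge0,\qquad\nu=\frac{\tau L}{\mu r}.$$

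For example, $H=\log(r/r_0)$ if $x^0$ is uniform on a cube of side $r_0$.

The slope rule can be implemented with one partial derivative per step. Put $q_i(x)=|\partial_iV(x)|/L$, with $q_i(x)=0$ if the derivative does not exist. The *thinned scheme* is:

$$\begin{aligned}&\text{draw $i$ uniformly from $\{1,\dots,n\}$;}\\&\text{with probability $q_i(x^k)$ update coordinate $i$ by (3.1), and otherwise set $x^{k+1}=x^k$.}\end{aligned}\tag{3.4}$$

Deleting the idle steps of (3.4) gives the slope rule.

**Remark 3.2.** By (2.1), the left and right difference quotients with increment $t$ bracket $\partial_iV(x)$ up to an error $\eta t/2$. Hence a comparison of $q_i(x)$ with a uniform random number is almost surely decided by finitely many values of $V$. In this sense (3.4) is still derivative-free.

## 4 Theoretical results

We first determine how a single update transports Lebesgue measure. We then prove a time reversal estimate, from which both convergence theorems follow. Assumption 3.1 is in force throughout.

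### 4.1 Well-posedness and preliminary results

Fix a line parallel to the $i$th axis, parametrised by the $i$th coordinate. Let $f$ be the restriction of $V$ to this line, and $I$ the section of $K$. Write $j=j_i$, $\beta=1/\tau_k\in[1/\tau,2/\tau]$ and $D(s,t)=(t-s)(j'(t)-j'(s))$. The update $s\mapsto t\ne s$ is characterised by

$$f(s)-f(t)=\beta D(s,t).\tag{4.1}$$

The first lemma is a version of [1, Lemma 4.1, Proposition 4.2].

**Lemma 4.1 (Existence and uniqueness).** *If $f'(s)\neq0$, then (4.1) has exactly one solution $t=T_\beta(s)\ne s$. It depends continuously on $\beta$, satisfies $\operatorname{sgn}(t-s)=-\operatorname{sgn}f'(s)$, and $|t-s|\le2\tau|f'(s)|/\mu$.*

*Proof.* We seek a zero of the continuous function

$$F(t)=\frac{f(t)-f(s)}{t-s}+\beta\big(j'(t)-j'(s)\big),\qquad F(s)=f'(s).$$

By weak convexity, the difference quotient plus $\eta t/2$ is non-decreasing in $t$. Hence $F$ increases at rate at least $\beta\mu-\eta/2\ge\mu/(2\tau)$. All claims follow. ∎

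For $\delta>0$, put $h_\delta=\tau\delta/(4\kappa\mu)$, and note that $\eta h_\delta\le\delta/4$. We call the step from $s$ *$\delta$-elastic* if

$$|f'(s)|\ge2\delta\qquad\text{and}\qquad|T_\beta(s)-s|\le h_\delta.$$

These steps almost preserve the measure $|f'(s)|\,ds$.

**Lemma 4.2 (Elastic steps).** *Fix $\beta$ and $\sigma\in\{\pm1\}$. Let $E$ be the set of $s\in I$ whose step is $\delta$-elastic and has direction $\sigma$. For every Borel function $g\ge0$,*

$$\int_E\big(|f'(s)|-\delta\big)\,g(T_\beta(s))\,ds\le\int_I\big((\sigma f'(t))_++2\delta\big)\,g(t)\,dt.\tag{4.2}$$

*Proof.* By symmetry, take $\sigma=1$. Let $s_1\le s_2$ be points of $E$, and let $t_1,t_2\in I$ be their images. On the strip $0\le t-s\le h_\delta$, the two factors of $D$ are bounded by $h_\delta$ and $\kappa\mu h_\delta$. So $D$ is $2\kappa\mu h_\delta$-Lipschitz there in the $\ell^1$-norm, and (4.1) gives

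$$\big|f(s_1)-f(s_2)-f(t_1)+f(t_2)\big|\le\delta\big(|s_1-s_2|+|t_1-t_2|\big).\tag{4.3}$$

If $|t_1-t_2|>h_\delta$, then $s_2-s_1\le2|t_1-t_2|$. Otherwise $s_2-s_1\le2h_\delta$, and (2.1) at $s_2$ yields

$$f(s_1)-f(s_2)\ge(2\delta-\eta h_\delta)(s_2-s_1)\ge\tfrac74\delta(s_2-s_1).$$

With (4.3), this gives $\frac34\delta(s_2-s_1)\le(L+\delta)|t_1-t_2|$. Thus $T_\beta$ is injective on $E$ and has a Lipschitz inverse $S$, which we extend to a Lipschitz function on $\mathbb R$.

Almost every $t\in T_\beta(E)$ is a non-isolated point of this set at which $S$ and $f$ are differentiable. At such a point, with $s=S(t)$, inequality (4.3) gives $|f'(s)S'(t)-f'(t)|\le\delta(|S'(t)|+1)$. Therefore

$$\big(|f'(s)|-\delta\big)\,|S'(t)|\le|f'(t)|+\delta.$$

By (2.1) at $t$ and (4.1),

$$f'(t)\ge\frac{f(t)-f(s)}{t-s}-\frac\eta2(t-s)\ge-\frac\delta2-\frac\delta8,$$

so $|f'(t)|\le(f'(t))_++\delta$. The change of variables formula for the injective Lipschitz map $S:T_\beta(E)\to E$ now gives (4.2). ∎

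Other steps can collapse an interval to a point, as a Gauss–Seidel step does on a quadratic. The random time steps prevent this.

**Lemma 4.3 (Arbitrary steps).** *For every Borel function $g\ge0$,*

$$\int_I\frac{|f'(s)|^2}{L^2}\,\mathbb E_\beta\,g(T_\beta(s))\,ds\le300\kappa^2\int_Ig(t)\,dt.\tag{4.4}$$

*Consequently, under (3.3) or (3.4), every $x^k$ has a density, and $V$ is almost surely differentiable at all iterates.*

*Proof.* Let $0<\delta\le L/2$. We claim that

$$\int_{I\cap\{|f'|\ge2\delta\}}\mathbb E_\beta\,g(T_\beta(s))\,ds\le\frac{75\kappa^2L}\delta\int_Ig.$$

By Lemma 4.2, the $\delta$-elastic steps contribute at most $\delta^{-1}(L+4\delta)\int_Ig\le3L\delta^{-1}\int_Ig$.

For fixed $s$, the continuous map $\beta\mapsto T_\beta(s)$ has the Lipschitz inverse $t\mapsto(f(s)-f(t))/D(s,t)$. Hence $T_\beta(s)$ has a density. On its range, with $h=|t-s|\le2\tau L/\mu$, this density equals

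$$\tau\,\frac{|f'(t)+\beta\,\partial_tD(s,t)|}{D(s,t)}\le\tau\,\frac{L+4\kappa\mu h/\tau}{\mu h^2}\le\frac{9\kappa L\tau}{\mu h^2}.$$

The remaining steps have $h>h_\delta$, and the integral of the last expression over $\{s:|s-t|>h_\delta\}$ is $72\kappa^2L/\delta$. This proves the claim. Multiplying it by $8\delta/L^2$ and integrating over $\delta\in(0,L/2]$ gives (4.4).

By (4.4) and Fubini's theorem, an update in any fixed coordinate preserves absolute continuity. The law of $x^{k+1}$ is dominated by the sum of the laws of $x^k$ and of its $n$ possible updates. The last statement follows by induction. ∎

### 4.2 A time reversal estimate

Define the normalised expected error

$$\Delta_k=\frac{\mathbb EV(x^k)-V^*}{nLr}\in[0,1].$$

It is non-increasing in $k$. The next result says that the gradients along the trajectory cancel when tested against any Lipschitz vector field.

**Proposition 4.4 (Cancellation of gradients).** *Let $(x^k)$ follow (3.4). Let $v:K\to[-1,1]^n$ be $(1/r)$-Lipschitz, and put $\varphi=\langle\nabla V,v\rangle/(nL)$. Let $\theta_k\in[0,1/2]$ and $\xi_k\in(0,1/4]$ be deterministic, and set $\Lambda_k=\log(150\kappa^2/\xi_k^2)$. Then*

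$$\sum_{k<N}\theta_k\,\mathbb E\big[\varphi(x^k)+\varphi(x^{k+1})\big]\le n(H+\nu)+\sum_{k<N}\Big[2\theta_k^2+4\xi_k\Lambda_k+\frac{16\kappa^2n\Lambda_k}{\nu\xi_k^2}(\Delta_k-\Delta_{k+1})\Big].\tag{4.5}$$

*Proof.* Set $\varphi=0$ where $V$ is not differentiable. Consider one step $x\mapsto y$ with selected coordinate $i$, and drop the index $k$. Write $\sigma=\operatorname{sgn}(y_i-x_i)$, $h=\|y-x\|$, $q=q_i(x)$ and $\delta=\xi L$. Define

$$w=\begin{cases}1,&\text{if the step is idle},\\1-\xi/q,&\text{if it is $\delta$-elastic},\\ \xi q/(300\kappa^2),&\text{otherwise},\end{cases}\qquad W=w\,\big(1-\theta\sigma v_i(y)\big)\,e^{\theta\varphi(y)-6\xi}.$$

*Backward estimate.* Let $g\ge0$, and let $\mathbb E_x$ denote expectation for a step from $x$. Given $i$, a move occurs with probability $q$. We have $qw=q-\xi$ for elastic moves, and $qw=\xi q^2/(300\kappa^2)$ for the others. Applying Lemmas 4.2 and 4.3 on each coordinate line gives

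$$\int_K\mathbb E_x\big[w\,(1-\theta\sigma v_i(y))\,g(y)\big]\,dx\le\int_KZ(y)g(y)\,dy,$$

where

$$Z=\frac1n\sum_{i=1}^n\Big[1-q_i+\sum_{\sigma=\pm1}\Big(\frac{(\sigma\partial_iV)_+}L+2\xi\Big)(1-\theta\sigma v_i)+\frac32\xi\Big].$$

The inner sum equals $q_i-\theta v_i\partial_iV/L+4\xi$. The terms $q_i$ cancel, and this is where the choice $\alpha=1$ is used. Hence $Z=1-\theta\varphi+\frac{11}2\xi\le e^{6\xi-\theta\varphi}$ almost everywhere, and so

$$\int_K\mathbb E_x[W g(y)]\,dx\le\int_Kg(y)\,dy.$$

Iterating this with the Markov property gives $\mathbb E\prod_{k<N}W_k\le\|\pi_0\|_\infty r^n=e^{nH}$. By Jensen's inequality,

$$\sum_{k<N}\mathbb E\log W_k\le nH.\tag{4.6}$$

*Forward estimate.* We now bound $\mathbb E\log W_k$ from below. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\log\big(1-\theta\sigma v_i(y)\big)\ge-\theta\sigma v_i(x)-\frac{\theta h}r-\theta^2\ge-\theta\sigma v_i(x)-2\theta^2-\frac{h^2}{r^2}.$$

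By Lemma 4.1, $\mathbb E_x[-\sigma v_i(x)]=\varphi(x)$ wherever $V$ is differentiable. By (3.2),

$$\mathbb Eh_k^2\le r^2n\nu\,(\Delta_k-\Delta_{k+1}).\tag{4.7}$$

To bound $\mathbb E_x\log(1/w)$, we condition on $i$ and distinguish three kinds of move.

- Elastic moves have $q\ge2\xi$, and contribute at most $-q\log(1-\xi/q)\le2\xi$.
- Moves with $q<2\xi$ contribute $q\log(300\kappa^2/(\xi q))$. This is increasing in $q$, and hence at most $2\xi\Lambda$.
- All other moves have $q\ge2\xi$ and $h>h_\delta$, so that $\log(1/w)\le\Lambda\le\Lambda h^2/h_\delta^2$.

Since $h_\delta=r\nu\xi/(4\kappa)$, these estimates and (4.7) give

$$\mathbb E\log W_k\ge\theta_k\,\mathbb E\big[\varphi(x^k)+\varphi(x^{k+1})\big]-2\theta_k^2-8\xi_k-2\xi_k\Lambda_k-\Big(n\nu+\frac{16\kappa^2n\Lambda_k}{\nu\xi_k^2}\Big)(\Delta_k-\Delta_{k+1}).$$

Inserting this in (4.6), and using $\Lambda_k\ge4$ and $\Delta_0\le1$, proves (4.5). ∎

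### 4.3 Main convergence theorems

For $\varepsilon\in(0,1)$, put $\Lambda=20\,(1+\log(\kappa/\varepsilon))$. If $\xi_k\ge\varepsilon^2/(64\Lambda)$, then

$$\Lambda_k\le\log(150\cdot64^2\cdot20^2)+6\log(\kappa/\varepsilon)\le\Lambda.\tag{4.8}$$

**Theorem 4.5 (Convex functions).** *Let Assumption 3.1 hold with $V$ convex, and let $(x^k)$ follow the slope rule or the thinned scheme (3.4). Then $\mathbb EV(x^N)-V^*\le\varepsilon\,nLr$ whenever*

$$N\ge16n\Big(\frac{H+\nu}{\varepsilon^2}+\frac{2^{16}\kappa^2\Lambda^3}{\nu\,\varepsilon^5}\Big).\tag{4.9}$$

*Almost surely, $V(x^k)$ decreases to $V^*$ and every accumulation point is a minimiser.*

*Proof.* Deleting idle steps can only lower the $N$th function value, so it suffices to treat (3.4). Take $v(x)=(x-x^*)/r$ for a minimiser $x^*$. By convexity, $\varphi\ge(V-V^*)/(nLr)$ almost everywhere. Lemma 4.3 then gives $\mathbb E\varphi(x^k)\ge\Delta_k\ge0$.

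Suppose that $\Delta_N>\varepsilon$. The numbers $\Delta_k$ are deterministic, so we may choose

$$\theta_k=\frac{\Delta_k}4,\qquad\xi_k=\frac{\Delta_k^2}{64\Lambda}.$$

The left-hand side of (4.5) is at least $\sum_k\Delta_k^2/4$. By (4.8), $2\theta_k^2+4\xi_k\Lambda_k\le3\Delta_k^2/16$. Hence

$$\frac{N\varepsilon^2}{16}<\frac1{16}\sum_{k<N}\Delta_k^2\le n(H+\nu)+\frac{2^{16}\kappa^2n\Lambda^3}\nu\sum_{k<N}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^4}.$$

The last sum is at most $\int_\varepsilon^\infty t^{-4}\,dt\le\varepsilon^{-3}$, which contradicts (4.9).

Finally, $V(x^k)-V^*$ is non-negative and non-increasing, and its mean tends to zero. It therefore tends to zero almost surely. ∎

The slope rule does not depend on $L$. Taking $x^0$ uniform on larger and larger balls shows that it minimises $V$ almost surely from almost every starting point.

**Theorem 4.6 (Weakly convex functions).** *Let Assumption 3.1 hold, and let $(x^k)$ follow (3.4). Then*

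$$\frac1N\sum_{k<N}\mathbb E\|R(x^k)\|^2\le2\lambda\varepsilon\,nLr\qquad\text{whenever}\qquad N\ge16n\Big(\frac{H+\nu}{\varepsilon^2}+\frac{2^{16}\kappa^2\Lambda^3}{\nu\,\varepsilon^6}\Big).$$

*Almost surely, the distance from $x^k$ to the set of Clarke stationary points tends to zero along a set of indices of density one. In particular, the iterates converge to a non-stationary point with probability zero.*

*Proof.* Take $v=R/r$. This is admissible by Proposition 2.2, since $\hat x\in K$ for $x\in K$. Moreover, $\varphi\ge\|R\|^2/(2\lambda nLr)$ almost everywhere. With $\theta_k=\varepsilon/4$ and $\xi_k=\varepsilon^2/(64\Lambda)$, inequalities (4.5) and (4.8) give

$$\frac\varepsilon4\sum_{k<N}\mathbb E\varphi(x^k)\le\frac{3N\varepsilon^2}{16}+n(H+\nu)+\frac{2^{16}\kappa^2n\Lambda^3}{\nu\varepsilon^4}\le\frac{N\varepsilon^2}4.$$

This proves the bound.

It follows that $M_N=N^{-1}\sum_{k<N}\|R(x^k)\|^2$ has mean $O(N^{-1/7})$. Thus $\sum_mM_{2^m}<\infty$ almost surely. Since $M_N\le2M_{2^m}$ for $2^{m-1}\le N\le2^m$, we get $M_N\to0$ almost surely. Hence $R(x^k)\to0$ along a set of density one. The conclusion follows from the continuity of $R$ and the compactness of $K$. ∎

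## 5 Examples and counterexamples

We now show that the rate, the selection rule and the smoothness of $J$ in Theorem 4.5 are each essential.

In the first two subsections $J(x)=\|x\|^2/2$, and we use the following formula. Suppose that, in the direction of the step, $V$ has slope $-A<0$ up to a kink at distance $z\in(0,\tau_kA)$, and slope $B>0$ beyond it. By (4.1), the step length $h$ solves $h^2/\tau_k+Bh=(A+B)z$. The step therefore crosses the kink and overshoots it by

$$h-z=\frac ABz-\frac{h^2}{\tau_kB}>0.\tag{5.1}$$

### 5.1 Sharpness of the rate

For small $\varepsilon>0$, let $m=\lceil6\log_2(1/\varepsilon)\rceil$ and $a=10m^2\varepsilon^2$. On $\mathbb R^3$, define

$$U(x)=|x_1-x_2+ax_3|-\varepsilon(x_1+x_2),\qquad V(x)=\max\{U(x),\|x\|_\infty-2\}.$$

Take $\tau=1$, and let $x^0$ be uniform on $\{\|x\|_\infty\le a^2/12\}$. Theorem 4.5 applies with $L=2$, $r=6$, $\kappa=1$ and $H=O(\log(1/\varepsilon))$. It gives expected error at most $\varepsilon/2$ after $O(\varepsilon^{-5}\log^3(1/\varepsilon))$ steps.

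**Theorem 5.1 (Lower bound).** *If $N=o(\varepsilon^{-5}\log^{-6}(1/\varepsilon))$ as $\varepsilon\to0$, then $\mathbb P(V(x^N)-V^*\ge\varepsilon)\to1$, both for the slope rule and for (3.4).*

*Proof.* It suffices to treat the slope rule. We have $V^*\le V(1,1,0)=-2\varepsilon$, and $V=U$ on $\{\|x\|_\infty\le3/2\}$. Put $\ell_k=x^k_1-x^k_2+ax^k_3$ and $d_k=|\ell_k|$. Let $\zeta$ be the first $k$ with $d_k\ge a^2/2$ or $\|x^k\|_\infty\ge1$, and let $\bar N=\min\{N,\zeta\}$.

Write $\omega=(1+\varepsilon)/(1-\varepsilon)$. For $k<\zeta$, formula (5.1) applies, so $\ell_k$ changes sign at every step. For small $\varepsilon$, the possible moves are as follows.

- With probabilities $(1\pm\varepsilon)/(2+a)$, one of the first two coordinates moves, with $A=1\pm\varepsilon$, $B=1\mp\varepsilon$ and $z=d_k$. Then $d_{k+1}\le\omega^{\pm1}d_k$, $|d_{k+1}-d_k|\le3\varepsilon d_k$ and $h_k\le3d_k$.
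- With probability $a/(2+a)$, the third coordinate moves, with $A=B=a$ and $z=d_k/a$. Then $d_k/a\le h_k\le a$ and $d_{k+1}=d_k-h_k^2/\tau_k\le d_k(1-d_k/a^2)$.

*Distance to the kink.* Since $m\to\infty$ and $m\varepsilon\to0$, for small $\varepsilon$ we have

$$(1+\varepsilon)\omega^m+(1-\varepsilon)\omega^{-m}\le2+5m^2\varepsilon^2=2+\frac a2,\qquad\Big(\frac78\Big)^m\le\frac12.$$

Hence $\mathbb E[d_{k+1}^m\mid x^k]\le d_k^m$ if $k<\zeta$ and $d_k\ge a^2/8$. If instead $d_k<a^2/8$, then $d_{k+1}\le a^2/4$. As $d_0\le a^2/4$, we obtain $\mathbb Ed_{\bar N}^m\le(N+1)(a^2/4)^m$. Therefore

$$\mathbb P(d_{\bar N}\ge a^2/2)\le(N+1)2^{-m}\to0.$$

*Dissipation.* We have $\mathbb E\sum_{k<\bar N}h_k^2=O(Na^3)=o(\varepsilon)$. Step $k$ dissipates $h_k^2/\tau_k\le2h_k^2$, and $|U(x^0)|\le a^2$. So $-\varepsilon/2\le U(x^{\bar N})\le a^2$ with probability tending to one.

*The third coordinate.* For $k<\zeta$, its conditional mean increment is $-ab_k/(2+a)$, where $b_k=\operatorname{sgn}(\ell_k)\psi(d_k)$ and $\psi(d)$ is the mean of the positive root of $h^2/\tau_k+ah=2d$. The function $\psi$ is $(2/a)$-Lipschitz, and $|b_k|\le a$. Since the signs of $b_k$ alternate, pairing consecutive terms gives

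$$\mathbb E\Big|\sum_{k<\bar N}b_k\Big|\le a+\frac2a\,\mathbb E\sum_{k<\bar N}|d_{k+1}-d_k|=O(a+N\varepsilon a).$$

The total drift of the third coordinate therefore has mean absolute value $O(a^2+N\varepsilon a^2)=o(1)$. Its martingale part has variance at most $\mathbb E\sum_{k<\bar N}h_k^2=o(1)$. Hence $x_3^{\bar N}\to0$ in probability.

Combining the three estimates, with probability tending to one the point $x=x^{\bar N}$ satisfies $d_{\bar N}<a^2/2$, $|x_3|\le1/2$, $|x_1-x_2|\le a$ and $|x_1+x_2|\le1$. On this event $\zeta>N$, and $V(x^N)\ge-\varepsilon/2$. ∎

### 5.2 Other selection rules

For $\rho>1$ with $\rho\ne2$, consider the convex polyhedral functions

$$U_\rho(x)=(1+\rho)\max\{x_1,x_2,x_3\}-(x_1+x_2+x_3),\qquad V_\rho(x)=\max\{U_\rho(x),\|x\|_\infty-1\}.$$

The function $V_\rho$ is coercive and equals $U_\rho$ near the origin. Since $U_\rho(t,t,t)=(\rho-2)t$, it has no minimiser near the origin.

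**Theorem 5.2 (Only the first power works).** *Let the coordinates be chosen cyclically, or by (3.3) with $\alpha\in[0,\infty]\setminus\{1\}$. Then there is $\rho$ such that the following holds for every $\tau>0$. If $x^0$ is uniform on a sufficiently small ball about the origin, then with probability at least $1/6$ the iterates converge to a point that does not minimise $V_\rho$. For the rules (3.3), this probability tends to one as the ball shrinks.*

The proof is given in Appendix A. Together with Theorem 4.5, it shows that the rule (3.3) minimises every coercive convex function if and only if $\alpha=1$.

### 5.3 Non-smooth Bregman functions

**Example 5.3.** Take the sparsity-promoting function $J(x)=\frac12\|x\|^2+\gamma\|x\|_1$ of [1], and let $\tau\le\gamma$. In (3.1), the derivatives of $j_i$ are then replaced by subgradients. Let

$$V(x)=\max\big\{|x_1-x_2|-\tfrac12(x_1+x_2),\ \|x\|_\infty-1\big\}.$$

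Start from $(-s,-t)$ with $0<2t<s<\min\{\tau,1\}/4$.

With probability $3/4$, the slope rule selects the first coordinate. The update is $(0,-t)$, since the corresponding subgradient $-s-\gamma+\tau_0(3/2-2t/s)$ lies in $[-\gamma,\gamma]$. With probability $3/4$ the second coordinate is selected next. The update is $(0,0)$, since $-t-\gamma+3\tau_1/2\in[-\gamma,\gamma]$.

The origin strictly minimises $V$ on both axes, so the iterates remain there, although it is not a minimiser. Thus the method fails with probability at least $9/16$ on an open set of starting points.

If $|\cdot|$ is replaced in $J$ by its Huber approximation of width $c>0$, then Theorem 4.5 applies with $\kappa=1+\gamma/c$.

## 6 Conclusion

Besides dissipating energy, the Bregman Itoh–Abe update almost preserves a measure when it crosses a kink. The slope rule matches this measure. With it, the method minimises every coercive convex function by monotone coordinate steps, with worst-case complexity $\varepsilon^{-5}$ up to logarithms. Cyclic, uniform and greedy selection do not have this property.

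For weakly convex functions we have proved stationarity along a set of indices of density one. We do not know whether every accumulation point is stationary, whether the exponent 6 in Theorem 4.6 is sharp, or whether the result extends to all locally Lipschitz functions.

## Appendix A: Proof of Theorem 5.2

It suffices to show that, with the stated probability, the trajectory for $U_\rho$ has arbitrarily small total length when $x^0$ is close to the origin. It is then also a trajectory for $V_\rho$, and converges to a point near the origin.

### A.1 The gap dynamics

Let $u=(u_1,u_2)$, with $0\le u_1\le u_2$, be the distances from the largest coordinate to the other two, and write $|u|=\|u\|_1$. The partial derivative of $U_\rho$ is $\rho$ in the largest coordinate and $-1$ in the others. For $|u|<\tau/2$, formula (5.1) gives three possible moves.

| Move | Distance $z$ to the kink | Overshoot $o$ | New gaps |
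|---|---|---|---|
| $\mathsf D$: decrease the largest coordinate | $u_1$ | $\rho u_1-h^2/\tau_k$ | $o$ and $u_2-u_1$, sorted |
| $\mathsf R_1$: raise the middle coordinate | $u_1$ | $(u_1-h^2/\tau_k)/\rho$ | $(o,\ o+u_2)$ |
| $\mathsf R_2$: raise the smallest coordinate | $u_2$ | $(u_2-h^2/\tau_k)/\rho$ | $(o,\ o+u_1)$ |

In each case $z\le h\le(1+\rho)z$.

Let $\bar{\mathsf D},\bar{\mathsf R}_1,\bar{\mathsf R}_2$ be the maps obtained by dropping the terms in $h^2$. They are Lipschitz and positively homogeneous. For $i=1,2$, they satisfy

$$\bar{\mathsf D}\circ\bar{\mathsf R}_i=\mathrm{id},\qquad|\bar{\mathsf D}u|=|u|-(2-\rho)u_1,\qquad|\bar{\mathsf R}_iu|=|u|-(1-2/\rho)u_i.\tag{A.1}$$

Each true move differs from its idealised version by $O(|u|^2)$, and gives a value of $|u|$ that is no larger.

*Cyclic order.* Take $\rho>2$. With probability $1/6$ we have $x^0_1<x^0_2<x^0_3$. Every move is then $\mathsf R_2$, and multiplies $|u|$ by at most $1/2+1/\rho<1$. The total length is $O(|u^0|)$.

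*Greedy selection.* Take $1<\rho<2$. Every move is $\mathsf D$. By (A.1), the total length is at most $(1+\rho)\sum_ku^k_1\le(1+\rho)|u^0|/(2-\rho)$.

### A.2 Decomposition into blocks

For finite $\alpha$, the moves are independent letters $\mathsf D,\mathsf R_1,\mathsf R_2$ with probabilities proportional to $\rho^\alpha,1,1$. If $\alpha<1$, choose $\rho>2$ with $\rho^\alpha<2$. If $\alpha>1$, choose $\rho\in(1,2)$ with $\rho^\alpha>2$. The theorem follows from the next statement.

**Claim.** *For almost every sequence of letters, $\sum_k|u^k|\to0$ as $|u^0|\to0$, uniformly over time steps in $[\tau/2,\tau]$.*

The number of letters $\mathsf R_i$ minus the number of letters $\mathsf D$ is a biased simple random walk. If $\alpha>1$, cut the sequence at the first visits of this walk to $-1,-2,\dots$. If $\alpha<1$, cut it at the last visits to $0,1,2,\dots$, and discard the finite initial piece, which does not affect the claim. In both cases, by the standard first-passage and last-exit decompositions, the blocks are independent and identically distributed, and their lengths $m_l$ have exponential tails.

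Repeatedly cancelling consecutive pairs $\mathsf R_i\mathsf D$ reduces block $l$ to a single letter. This letter is $\mathsf D$ if $\alpha>1$, and is $\mathsf R_1$ or $\mathsf R_2$, with equal probability, if $\alpha<1$. Let $F_l$ be its idealised map. By (A.1), $F_l$ is the composition of the idealised maps of the block, and $|F_lu|\le|u|$.

Let $z^l$ be the gap vector at the start of block $l$. Accumulating the errors of the individual moves gives a constant $C=C(\rho,\tau)>1$ with the following property. If $A_l=C^{m_l}$ and $A_l|z^l|\le1$, then

$$|z^{l+1}-F_lz^l|\le A_l|z^l|^2,\qquad\sum_{k\text{ in block }l}|u^k|\le A_l|z^l|.\tag{A.2}$$

By the Borel–Cantelli lemma, there is a constant $P>2$ such that, almost surely, $A_l\le l^{P-2}$ for all large $l$.

We next define *good* indices. If $\alpha<1$, call $l$ good when $F_l=\bar{\mathsf R}_2$. If $\alpha>1$, call $l$ good when

- block $l$ is $\mathsf R_2\mathsf R_1\mathsf D\mathsf D\mathsf D$, read from left to right;
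- each of the next $M$ blocks is the single letter $\mathsf D$;
- $A_{l+i}\le\rho^{i/2}$ for all $i>M$.

Here $M$ is a large constant, fixed below. Since the block lengths have exponential tails, an index is good with positive probability. By the ergodic theorem, the good indices almost surely have a positive density. Fix a sequence of letters with these almost sure properties.

### A.3 Decay of the gaps

Put $y_l=l^P|z^l|$. We show that, for every sufficiently large $l_0$,

$$y_{l_0}\le\tfrac14\quad\Longrightarrow\quad y_l\le1\ \text{ for all }l\ge l_0.\tag{A.3}$$

This proves the claim. Indeed, by (A.2), the blocks from $l_0$ onwards then contribute at most $\sum_{l\ge l_0}l^{-2}$. For fixed $l_0$, both $|z^{l_0}|$ and the contribution of the earlier blocks are $O(|u^0|)$.

Suppose that (A.3) fails. Let $l_2>l_0$ be the first index with $y_{l_2}>1$, and let $l_1\in[l_0,l_2)$ be the last index before it with $y_{l_1}\le1/4$. Below, $o(1)$ refers to $l_0\to\infty$.

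By (A.2), $|z^{l+1}|\le(1+l^{-2})|z^l|$ for $l_1\le l<l_2$. So $|z^l|$ grows by at most a factor $1+o(1)$ over any part of this range. In particular, $l_1\le3^{-1/P}l_2$.

We show in Section A.4 that there is a constant $c\in(0,1)$ with the following property:

> (A.4) If $l\in(l_1,l_2)$ is good and $l+\sqrt l<l_2$, then some block with index in $[l,l+\sqrt l]$ multiplies $|z|$ by at most $1-c$.

Fix $\vartheta\in(3^{-1/P},1)$ with $\vartheta^P>1-c$. Since the good indices have a positive density, there is a good $l\in[\vartheta l_2,(1+\vartheta)l_2/2]$ when $l_0$ is large. Then (A.4) gives

$$y_{l_2}\le\vartheta^{-P}(1-c)(1+o(1))\,y_l<1,$$

which is a contradiction.

### A.4 Contraction after a good index

If $\alpha<1$, then (A.1) and (A.2) give $|z^{l+1}|\le(1/2+1/\rho+o(1))|z^l|$, which proves (A.4).

Let $\alpha>1$, and put $G=|z^l|\in(l^{-P}/4,\,l^{-P}]$. By (A.1) and (A.2), a block starting from a gap vector $z$ with $z_1>|z|/(4\rho)$ multiplies $|z|$ by at most $1-(2-\rho)/(4\rho)+o(1)$. It therefore suffices to rule out that

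$$z_1^{l+i}\le\frac{|z^{l+i}|}{4\rho}\qquad\text{for all }0\le i\le\sqrt l.\tag{A.5}$$

Assume (A.5). For these vectors $z_2-z_1\ge|z|/2$, so the smaller entry of $\bar{\mathsf D}z$ is $\rho z_1$.

We follow block $l$ through the table in Section A.1.

- The move $\mathsf R_2$ gives the gaps $(s,\,s+z^l_1)$, where $s$ is comparable to $G$.
- The pair $\mathsf R_1\mathsf D$ gives $(s',\,s+z^l_1)$, where $s'$ is comparable to $G$ and $s'\le s-s^2/\tau$.
- The next $\mathsf D$ gives one gap comparable to $G$, and one equal to $s+z^l_1-s'\ge s^2/\tau$. By (A.1), the gap vector is now $z^l+O(G^2)$.
- By (A.5), the last $\mathsf D$ multiplies the smaller gap by $\rho(1-o(1))$.

Thus $z^{l+1}_1\ge c_1G^2$ for a constant $c_1=c_1(\rho,\tau)>0$. We fix $M$ so large that $4\sum_{i>M}\rho^{-i/2}\le c_1/4$ and good indices have positive probability.

Each of the next $M$ blocks multiplies the smaller gap by $\rho(1-o(1))$. Hence $z_1^{l+M+1}\ge\frac12c_1\rho^MG^2$. For $M<i\le\sqrt l$, inequality (A.2) and the bound $|z^{l+i}|\le2G$ give

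$$z_1^{l+i+1}\ge\rho\,z_1^{l+i}-4\rho^{i/2}G^2.$$

Dividing by $\rho^i$ and summing, we obtain $z_1^{l+i+1}\ge\frac14c_1\rho^iG^2$. Since $G>l^{-P}/4$, this exceeds $2G$ for $i=\lfloor\sqrt l\rfloor$ and large $l$. This contradicts $|z^{l+i+1}|\le2G$. Hence (A.5) is impossible, which proves (A.4) and the theorem. ∎
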